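# Validity and Efficiency of Rank-based Confidence Intervals in Randomized Experiments with Heterogeneous Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

In a completely randomized experiment, inverting a rank test gives an exact confidence interval for a constant treatment effect. When the effects vary, the same procedure still estimates a location contrast, but its critical values come from a false hypothesis. We determine when the interval is nevertheless asymptotically valid, uniformly over all finite populations. For ordinary ranks and a smooth, centered, nondecreasing score function $J$, this happens if and only if the two arms are asymptotically of equal size and $J^2$ is convex. For unequal arms, where every such interval fails, we propose normal scores computed from ranks that give each arm the other arm's share of the total weight. This interval is valid if and only if the allocation ratio is at most $(3+\sqrt5)/2\approx2.618$. We also prove a Chernoff–Savage inequality for arbitrary finite populations. Together these results give a procedure that is exact under a constant effect, is then at least as efficient as the difference in means under a local regularity condition, and remains valid under arbitrary heterogeneity without variance estimation. Finally, we give a regression adjustment that preserves both the target and the validity.

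**Keywords:** Behrens–Fisher problem, Chernoff–Savage bound, covariate adjustment, normal scores, randomization inference, treatment effect heterogeneity, weak null hypothesis.

## 1 Introduction

Random assignment supplies the null distribution of any test statistic, with no model for the outcomes. If the treatment adds the same amount to every outcome, inverting a rank test therefore gives an exact confidence interval for that amount. It also gives a point estimator in the manner of Hodges and Lehmann (1963); see Rosenbaum (1993, 2002).

Ghosh et al. (2022) developed the design-based theory of the Wilcoxon version of this estimator. They found its limiting distribution, bounded its efficiency relative to the difference in means below by $0.864$, and studied regression adjustment. They closed by asking what happens when the effect is not constant. A later version of their paper (Ghosh et al., 2026) identifies the weak limit of the estimator in that case.

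For the confidence interval, the classical answer is discouraging. With independent samples from two distributions of different shapes, the Wilcoxon test does not keep its level, even when the samples have the same size (Pratt, 1964). The usual remedy is studentization (Brunner and Munzel, 2000; Chung and Romano, 2016). However, a studentized statistic need not be monotone in the hypothesized effect, and it is monotonicity that guarantees that the confidence set is an interval.

Two kinds of positive results are known under randomization. First, the unstudentized difference in means is asymptotically valid for the average effect when the arms are equal (see Wu and Ding, 2021). Sudijono et al. (2026) recently proved finite-sample results of this kind, covering Fisher's exact test. Second, Caughey et al. (2023) showed that monotone rank tests give exact confidence bounds for the largest and smallest individual effects. Neither result says whether a rank-based interval covers the quantity that the rank-based estimator estimates.

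In this paper we answer that question for smooth monotone scores. For a precisely identified class of tests, a constant effect turns out to be the least favorable case, so that heterogeneity can only make the interval conservative. This class contains a procedure that also removes the efficiency loss of the Wilcoxon estimator.

### 1.1 Summary of our contributions

The potential outcomes are fixed throughout. Our coverage results are asymptotic, but they are uniform over all populations, with no conditions on moments, ties or effects.

Theorem 2.1 characterizes the valid intervals based on ordinary ranks: the design must be balanced, and the square of the centered score function must be convex. Wilcoxon, normal and Savage scores qualify. Stephenson and Winsorized scores do not.

Theorem 2.2 treats unequal arms. We compute normal scores from a pooled distribution in which the shares of the two arms are interchanged. The resulting interval is valid exactly when the limiting treated fraction $\lambda$ satisfies $\lambda(1-\lambda)\ge1/5$, which includes 3:2 and 2:1 trials. The weights are those of the "tyranny of the minority" regression of Lin (2013). Pooling with equal weights gives the known pseudo-ranks (Brunner et al., 2021). To our knowledge, neither the convexity criterion nor the threshold has appeared before.

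Theorem 2.3 is a design-based version of the bound of Chernoff and Savage (1958). It rests on an inequality that holds for every finite population. Theorem 3.1 adds covariates.

The obstacle to validity is that the variance depends on how the two potential outcomes are paired within subjects, which is never observed. We bound it by an expression involving only the marginal distributions, and this bound is attained on a family rich enough to give both converses. Appendix A describes these tools, and Appendices B and C contain the proofs.

## 2 Inference without regression adjustment

Of $N$ subjects, $m$ are chosen for treatment by simple random sampling without replacement, and $\lambda_N:=m/N\to\lambda\in(0,1)$. Subject $i$ has potential outcomes $a_i$ under treatment and $b_i$ under control. We observe the treatment indicator $Z_i$ and the response $Y_i=Z_ia_i+(1-Z_i)b_i$. The population $(a,b)\in\mathbb R^{2N}$ is arbitrary and may change with $N$.

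Write $r_N:=\{N\lambda_N(1-\lambda_N)\}^{1/2}$. Integrals without limits are over $(0,1)$, and $C$ denotes constants that do not depend on $N$ or on the population.

**Assumption 1.** The score function $J$ is nondecreasing and twice continuously differentiable on $(0,1)$, and
$$\int J=0,\qquad \int J^2=1,\qquad \int\sqrt{h(1-h)}\,J'(h)\,dh<\infty .$$

The last condition is that of Hoeffding (1973), and it allows the usual unbounded scores. Assumption 1 is in force throughout.

### 2.1 Rank-based estimators and their targets

Fix a weight $\omega\in(0,1)$ and put $\bar\omega:=1-\omega$. We define the *contrast* of two lists of numbers, of lengths $n_1$ and $n_0$, in three steps.

1. Sort the pooled entries. Among tied entries, put those of the first list first, and then order by index.
2. Cut $(0,1)$ into consecutive *cells* in this order. An entry of the first list gets a cell of length $\omega/n_1$, and an entry of the second list gets one of length $\bar\omega/n_0$.
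3. Score each entry by the average of $J$ over its cell, and subtract the mean score of the second list from that of the first.

Let $A(h)$ and $B(h)$ be the proportions of the total cell length of the two lists that lie in $(0,h)$, and let $D:=A-B$. Then
$$\omega A(h)+\bar\omega B(h)=h,\qquad \text{contrast}=\int JD'=-\int DJ'. \tag{2.1}$$
In particular, $A'=1+\bar\omega D'$ and $B'=1-\omega D'$ are bounded, and $|D(h)|\le Ch(1-h)$. Raising an entry of the first list can only lower $D$, so it can only raise the contrast.

Let $T_N(\tau)$ be the contrast of the observed lists $(Y_i-\tau)_{Z_i=1}$ and $(Y_i)_{Z_i=0}$. Let $\theta_N(\tau)$ be the contrast of the complete lists $(a_i-\tau)_{i\le N}$ and $(b_i)_{i\le N}$. Both are nonincreasing step functions, with jumps only at the points $a_i-b_j$. We use one of two weights $\omega_N$, whose limit we denote by $\omega$:

- *Ordinary ranks* use $\omega_N=\lambda_N$. All observed cells then have length $1/N$, and $T_N$ is a classical linear rank statistic.
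- *Cross-weighted ranks* use $\omega_N=1-\lambda_N$.

The estimator is
$$\hat\tau_J:=\tfrac12\big(\sup\{\tau:T_N(\tau)>0\}+\inf\{\tau:T_N(\tau)<0\}\big).$$
Its target $\tau_J$ is given by the same formula with $\theta_N$ in place of $T_N$. Thus $\tau_J$ is the value the estimator would take if both potential outcomes of every subject were observed.

By (2.1), $\tau_J$ lies between the smallest and largest quantile effects $a_{(k)}-b_{(k)}$. In particular it equals the treatment effect when that is constant. For Wilcoxon scores the weight plays no role, $\hat\tau_J$ is Rosenbaum's estimator, and $\tau_J$ is the median of the $N^2$ differences $a_i-b_j$.

Let $T^0$ be the contrast of two lists of lengths $m$ and $N-m$ placed in uniformly random order. Fix $\alpha\in(0,1)$. Let $c_N^+$ be the smallest $c$ with $\mathbb P(T^0>c)\le\alpha/2$, and let $c_N^-$ be the largest $c$ with $\mathbb P(T^0<c)\le\alpha/2$. Inverting the test gives the closed interval
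$$\mathcal C_N:=\{\tau:\ T_N(\tau+)\le c_N^+,\ \ T_N(\tau-)\ge c_N^-\}. \tag{2.2}$$

If all effects are at most $\tau$, then $T_N(\tau+)$ is at most the contrast obtained from the $b_i$ with ties broken by index, and the latter has the law of $T^0$. The other direction is symmetric. Hence, as in Caughey et al. (2023), $\mathcal C_N$ meets $[\min_i(a_i-b_i),\max_i(a_i-b_i)]$ with probability at least $1-\alpha$ for every $N$. We ask whether it covers the single point $\tau_J$.

**Definition 1** (Honesty). A confidence set $\mathcal C_N$ is *honest* if
$$\liminf_{N\to\infty}\ \inf_{(a,b)\in\mathbb R^{2N}}\ \mathbb P(\tau_J\in\mathcal C_N)\ \ge\ 1-\alpha .$$

### 2.2 Asymptotic distribution of the rank statistic

Consider any sequence of populations and shifts $\tau_N$. Choose a subject $I$ uniformly at random. Given $I$, draw $s_N$ and $t_N$ independently and uniformly from the cells of $a_I-\tau_N$ and $b_I$ in the complete lists. The distribution functions of $s_N$ and $t_N$ are then the functions $A_N$ and $B_N$ of these lists.

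A *profile* is a pair $(s,t)$ of random variables in $(0,1)$ whose distribution functions satisfy $\omega A(h)+\bar\omega B(h)=h$. Every subsequence of $(s_N,t_N)$ has a further subsequence that converges in law to a profile. For a profile, put $D:=A-B$ and
$$\theta:=-\int DJ'=\mathbb EJ(s)-\mathbb EJ(t).$$
Define also, up to additive constants,
$$u':=B'J',\qquad v':=A'J',\qquad W:=(1-\lambda)u(s)+\lambda v(t). \tag{2.3}$$
Define $u_N,v_N,W_N$ in the same way from $(s_N,t_N)$ and $\lambda_N$, and let $w_i:=\mathbb E[W_N\mid I=i]$. The next result is proved in Appendix B.1.

**Proposition 2.1** (Linearization). *If $(s_N,t_N)$ converges in law to $(s,t)$, then $\theta_N(\tau_N)\to\theta$ and*
$$r_N\{T_N(\tau_N)-\theta_N(\tau_N)\}=\frac1{r_N}\sum_{i=1}^N(Z_i-\lambda_N)w_i+o_P(1)\ \xrightarrow{d}\ \mathcal N(0,\operatorname{Var}W).$$
*Moreover, the empirical variance of the $w_i$ tends to $\operatorname{Var}W$, and $\max_i|w_i-\bar w|=o(\sqrt N)$.*

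The critical values in (2.2) correspond to the profile $s=t$, for which $\operatorname{Var}W=1$. The question is whether another profile with $\theta=0$ can have a larger variance.

### 2.3 Validity with ordinary ranks

Our first main result answers this question (see Appendix B.2 for a proof).

**Theorem 2.1** (Characterization of honest intervals). *With ordinary ranks, $\mathcal C_N$ is honest if and only if*
$$\lambda=\tfrac12\quad\text{and}\quad J^2\text{ is convex on }(0,1).$$
*In that case every profile satisfies*
$$\operatorname{Var}W\ \le\ 1-\frac18\int(A-B)^2\,(J^2)''. \tag{2.4}$$

The criterion does not depend on $\alpha$. Table 1 applies it to some common scores.

**Table 1:** Honesty in a balanced experiment, with scores given up to a positive factor

| Scores | $J(h)$ | $(J^2)''$ | Honest |
|---|---|---|---|
| Wilcoxon | $h-1/2$ | $2$ | yes |
| Normal | $\Phi^{-1}(h)$ | $2(1+J^2)(J')^2$ | yes |
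| Savage (uncensored log-rank) | $-\log(1-h)-1$ | $-2\log(1-h)/(1-h)^2$ | yes |
| Stephenson, $k\ge2$ | $h^k-1/(k+1)$ | negative near $0$ | no |
| Smoothly Winsorized | constant near $0$ or $1$ | negative somewhere | no |

**Remark 2.1** (Comparison with the infinite population model). For two independent samples of equal size, the corresponding limiting variance is
$$\tfrac12\{\operatorname{Var}u(s)+\operatorname{Var}v(t)\}=\operatorname{Var}W+\tfrac14\operatorname{Var}\{u(s)-v(t)\}.$$
For Wilcoxon scores this can be as large as $3/2$, which is the classical failure. Randomizing a fixed population removes the second term, as in Neyman's variance formula. Theorem 2.1 says exactly when the remaining term is at most $1$.

### 2.4 Validity with unequal arms

By Theorem 2.1, no choice of scores works with ordinary ranks when $\lambda\ne1/2$. Changing the weight cannot help the Wilcoxon interval, which does not depend on it. It does help normal scores (see Appendix B.3 for a proof).

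**Theorem 2.2** (Cross-weighted normal scores). *With $J=\Phi^{-1}$ and cross-weighted ranks, $\mathcal C_N$ is honest if and only if $\lambda(1-\lambda)\ge1/5$, that is, if and only if*
$$\max\Big\{\frac{\lambda}{1-\lambda},\ \frac{1-\lambda}{\lambda}\Big\}\le\frac{3+\sqrt5}{2}.$$

**Remark 2.2** (On the weights). In the variance of a difference of two sample means, the variance of each arm is weighted by the share of the other arm. Cross-weighting fixes this weighted second moment of the scores. The scores are themselves estimated, which contributes a further term. For normal scores, that term does not change the variance to first order around $s=t$. The threshold comes from the second-order terms, and the main work in the proof is to show that large departures from $s=t$ do no worse.

### 2.5 Efficiency under a constant effect

Let $J=\Phi^{-1}$, with either weight, and suppose that $a_i-b_i=\tau_0$ for all $i$. Let $F_N$ and $\sigma_N^2$ be the empirical distribution function and variance of the $b_i$. Write
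$$\int\Phi^{-1}F_N^{-1}=\rho_N\sigma_N .$$
Here $\rho_N\in[0,1]$ is the correlation in the normal probability plot of the $b_i$.

**Assumption 2.** There is $\mathcal I\in(0,\infty)$ such that $\sqrt N\,\theta_N(\tau_0-\delta/\sqrt N)\to\delta\,\mathcal I$ for every $\delta\in\mathbb R$.

The same condition for Wilcoxon scores is Assumption 1 of Ghosh et al. (2022), up to a constant factor. It excludes, for example, outcomes on a fixed finite lattice. The following theorem is proved in Appendix B.4.

**Theorem 2.3** (Design-based Chernoff–Savage bound). *For every $N$, every $b\in\mathbb R^N$ and every $\delta>0$,*
$$\int_0^\delta\theta_N(\tau_0-y)\,dy\ \ge\ \frac{\delta^2}{2(\rho_N\sigma_N+\delta)}. \tag{2.5}$$
*Under Assumption 2,*
$$\sqrt N(\hat\tau_J-\tau_0)\xrightarrow{d}\mathcal N\Big(0,\frac1{\lambda(1-\lambda)\mathcal I^2}\Big)\qquad\text{and}\qquad\liminf_{N\to\infty}\ \mathcal I\rho_N\sigma_N\ge1 .$$

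The difference in means has variance $\sigma_N^2/\{(N-1)\lambda_N(1-\lambda_N)\}$. The relative efficiency $\mathcal I^2\sigma_N^2$ of $\hat\tau_J$ is therefore asymptotically at least $\rho_N^{-2}\ge1$. The outcomes need not be sampled from a density, and $F_N$ need not converge.

## 3 Inference with regression adjustment

Suppose that each subject has a covariate vector $x_i$ of fixed dimension. If we rank the residuals from a regression function fixed in advance, Section 2 applies to the population of residuals. Under heterogeneity, however, the target then depends on that function. To keep the target $\tau_J$, we adjust the statistic instead. This follows Lin (2013); see Lou et al. (2026) for the Wilcoxon statistic in the infinite population model.

**Assumption 3.** The covariates have empirical mean zero and identity empirical covariance matrix, and $\max_i\|x_i\|=o(\sqrt N)$.

Compute $\hat u$ and $\hat v$ by (2.3) from the cells of the observed lists. Let $\hat u_i$ and $\hat v_i$ be their averages over the cell of subject $i$. With subscripts $1$ and $0$ denoting sample moments in the two arms, put
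$$\hat\beta(\tau):=(1-\lambda_N)\operatorname{cov}_1(x,\hat u)+\lambda_N\operatorname{cov}_0(x,\hat v),\qquad T_N^{\rm adj}(\tau):=T_N(\tau)-\hat\beta(\tau)^\top(\bar x_1-\bar x_0).$$
Fix a small $\nu>0$, let $z_{\alpha/2}:=\Phi^{-1}(1-\alpha/2)$, and define
$$S_N(\tau):=\frac{r_NT_N^{\rm adj}(\tau)}{\max\{1-\|\hat\beta(\tau)\|^2,\nu\}^{1/2}},\qquad \mathcal C_N^{\rm adj}:=\{\tau:S_N(\tau+)\le z_{\alpha/2},\ S_N(\tau-)\ge-z_{\alpha/2}\}.$$

**Theorem 3.1** (Regression adjustment). *Let Assumption 3 hold. In the setting of Proposition 2.1, suppose that $N^{-1}\sum_ix_iw_i\to\beta$. Then $\hat\beta(\tau_N)\to\beta$ in probability and*
$$r_N\{T_N^{\rm adj}(\tau_N)-\theta_N(\tau_N)\}\xrightarrow{d}\mathcal N(0,\operatorname{Var}W-\|\beta\|^2).$$
*Whenever $\mathcal C_N$ is honest by Theorem 2.1 or Theorem 2.2, so is $\mathcal C_N^{\rm adj}$.*

The proof is in Appendix B.5. Adjustment thus leaves the centering unchanged and never increases the limiting variance, with no regression model assumed. The set $\mathcal C_N^{\rm adj}$ need not be an interval, and its guarantee is only asymptotic.

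## 4 Discussion

In a balanced experiment, the familiar Wilcoxon, normal scores and Savage intervals do not need a constant effect to cover their targets. For allocation ratios up to $2.618$, cross-weighted normal scores combine this guarantee with exactness and with efficiency at least one under a constant effect. The target $\tau_J$ describes the subjects in the experiment, and under heterogeneity it depends on the scores and the weight. Remark 2.1 shows that the guarantee does not extend to a larger population from which the subjects were sampled.

We have not proved finite-sample coverage of $\tau_J$ under heterogeneity, and our theory does not include discontinuous scores or censoring. It would also be useful to classify all honest pairs of scores and weights, since other pairs may allow more unequal allocations.

# Appendices A–C

## A Main technical tools

For a profile, let $V:=(1-\lambda)u+\lambda v$, with the additive constants chosen so that $\int V=0$.

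Our counterexamples are *block profiles*. Take two disjoint intervals $(p_k,p_k+\ell_k)$, $k=1,2$, bounded away from $0$ and $1$. Put $p_1^*:=p_1+\omega\ell_1$ and $p_2^*:=p_2+\bar\omega\ell_2$. For $p$ uniform on $(0,1)$, let $s=t=p$ outside the blocks, and let
$$(s,t)=\begin{cases}\big(p_1+\omega(p-p_1),\ p_1^*+\bar\omega(p-p_1)\big)&\text{in the first block},\\ \big(p_2^*+\omega(p-p_2),\ p_2+\bar\omega(p-p_2)\big)&\text{in the second block}.\end{cases}$$
Thus the treated outcomes precede the control outcomes in the first block and follow them in the second.

The function $D$ is a tent of height $\ell_1$ on the first block, a tent of height $-\ell_2$ on the second, and zero elsewhere. In block $k$, $u$ is constant between $s$ and $p_k^*$, and $v$ is constant between $t$ and $p_k^*$. Hence
$$W=V(p)\ \text{ outside the blocks},\qquad W=V(p_k^*)\ \text{ in block }k. \tag{A.1}$$

The first lemma reduces honesty to an extremal problem.

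**Lemma A.1.** *(a) If $\operatorname{Var}W\le1$ for every profile with $\theta=0$, then $\mathcal C_N$ is honest.*

*(b) Suppose that a block profile has $\theta=0$ and $\operatorname{Var}W>1$, and that $J'>0$ on some interval outside its blocks. Then $\mathcal C_N$ is not honest.*

The second lemma removes the unknown dependence between $s$ and $t$. As in Kantorovich duality, we bound $W^2$ by a function of $s$ plus a function of $t$.

**Lemma A.2.** *If $\omega=1-\lambda$, then every profile satisfies*
$$\mathbb EW^2\le\int V^2+2\omega\bar\omega\int VJ'DD',$$
*with equality for block profiles.*

For normal scores, the right side is controlled by an inequality for the Gaussian measure. Let $\xi$ be standard normal, with density $\phi$, and let $\kappa:=(\sqrt5-1)/2$. In Gaussian expectations, all functions are evaluated at $\xi$.

**Lemma A.3.** *Let $U$ and $f$ be Lipschitz functions on $\mathbb R$ such that $\mathbb EU=\mathbb Ef=0$ and, almost everywhere,*
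$$U'(\xi)=f'(\xi)-\xi f(\xi),\qquad -\kappa\le U'\le1/\kappa .$$
*Then $\mathbb EU^2\le\mathbb E[(1+\xi^2)f^2]+\frac13\mathbb E[\xi U^3]$.*

We also use the central limit theorem of Hájek (1960) in the following form. If numbers $y_1,\dots,y_N$ have empirical variance tending to $\sigma^2<\infty$ and $\max_i|y_i-\bar y|=o(\sqrt N)$, then $r_N^{-1}\sum_i(Z_i-\lambda_N)y_i\to\mathcal N(0,\sigma^2)$ in law.

## B Proofs of the main results

### B.1 Proof of Proposition 2.1

We adapt the empirical process approach of Pyke and Shorack (1968). We suppress $\tau_N$ and put $\zeta_i:=Z_i-\lambda_N$. Define
$$\hat A(h):=\frac1m\sum_iZ_i\,\mathbb P(s_N\le h\mid I=i),\qquad \hat B(h):=\frac1{N-m}\sum_i(1-Z_i)\,\mathbb P(t_N\le h\mid I=i).$$
These are sample means of numbers in $[0,1]$ whose population means are $A_N(h)$ and $B_N(h)$. Both $A_N(1-A_N)$ and $B_N(1-B_N)$ are at most $Ch(1-h)$. Hence $\Delta_1:=\hat A-A_N$ and $\Delta_0:=\hat B-B_N$ satisfy
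$$\mathbb E\Delta_k(h)^2\le Ch(1-h)/N,\qquad k=0,1. \tag{B.1}$$

Let $\Delta:=\omega_N\Delta_1+\bar\omega_N\Delta_0$ and $\hat H(h):=h+\Delta(h)$. The map $\hat H$ sends the cell of each observed outcome in the complete lists linearly onto its cell in the observed lists, and it is constant on the other cells. If $D^\circ$ denotes the function $D$ of the observed lists, then
$$D^\circ\circ\hat H=\hat A-\hat B,\qquad T_N=\int J(\hat H)\,d(\hat A-\hat B). \tag{B.2}$$

*Step 1: $J'$ has compact support.* This step does not use the normalization of $J$. Since $\hat A'$ and $\hat B'$ are bounded, Taylor's theorem gives
$$T_N-\theta_N=\int J\,d(\Delta_1-\Delta_0)+\int J'\Delta D_N'+\int J'\Delta\,d(\Delta_1-\Delta_0)+O\Big(\int\Delta^2\Big).$$
The last term is $O_P(1/N)$ by (B.1).

The third term has the form $N^{-2}\sum_{i,j}c_{ij}\zeta_i\zeta_j$ with bounded, nonrandom $c_{ij}$. Exchangeability and $\sum_i\zeta_i=0$ give $\mathbb E\zeta_1^2\zeta_2\zeta_3=O(N^{-1})$ and $\mathbb E\zeta_1\zeta_2\zeta_3\zeta_4=O(N^{-2})$. The double sum therefore has second moment $O(N^2)$, so the third term is also $O_P(1/N)$.

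Integrating by parts, the first two terms add up to
$$-\int\Delta_1B_N'J'+\int\Delta_0A_N'J'=\int u_N\,d\Delta_1-\int v_N\,d\Delta_0=r_N^{-2}\sum_i\zeta_iw_i .$$

Convergence in law gives $A_N\to A$ and $B_N\to B$ uniformly, so $\theta_N\to\theta$. Normalize $u_N,v_N,u,v$ to vanish at $0$. Then $u_N(h)=B_N(h)J'(h)-\int_0^hB_NJ''$ converges uniformly to $u$, and likewise $v_N\to v$. These functions are uniformly Lipschitz, and the cells have length $O(1/N)$. So the $w_i$ are bounded, and their empirical variance tends to $\operatorname{Var}W$.

*Step 2: general $J$.* The statistic, its centering and $W$ are all linear in $J'$. Write $J'=\chi J'+(1-\chi)J'$, where $\chi$ is smooth with compact support and $0\le\chi\le1$. By Assumption 1, we can make
$$e:=\int\sqrt{h(1-h)}\,(1-\chi)J'\,dh$$
arbitrarily small. Step 1 applies to $\chi J'$, and we now bound the contributions of $(1-\chi)J'$.

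Its contributions to $\theta_N$ and $\theta$ are at most $Ce$ in absolute value. Since $D^\circ$ is Lipschitz, (B.2) gives $|D^\circ-D_N|\le C(|\Delta_1|+|\Delta_0|)$. By (2.1) and (B.1), the contribution to $r_N(T_N-\theta_N)$ then has $L^1$ norm at most $Ce$. Finally,
$$u(s)-\mathbb Eu(s)=\int\big(\mathbf 1\{s>h\}-1+A(h)\big)B'(h)J'(h)\,dh,$$
and similarly for $v$. By Minkowski's inequality,
$$\text{the contributions to }u(s)\text{ and }v(t)\text{ have standard deviation at most }Ce. \tag{B.3}$$

The bound (B.3) holds for every profile and for the cells of any two lists. Hence the contribution to $r_N^{-1}\sum_i\zeta_iw_i$ has standard deviation at most $Ce$, and the contribution to $\max_i|w_i-\bar w|$ is at most $Ce\sqrt N$. Let $N\to\infty$ and then $e\to0$. This gives the expansion and the claims about the $w_i$, and Hájek's theorem gives the normal limit. ∎

### B.2 Proof of Theorem 2.1

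Here $\omega=\lambda$, so $V'=(\bar\omega B'+\omega A')J'=J'$ and $V=J$. Put $K:=J^2$.

*Sufficiency.* Let $\lambda=1/2$ and let $K$ be convex. Lemma A.2 gives
$$\mathbb EW^2\le1+\frac18\int K'(D^2)'=1-\frac18\int K''D^2 .$$
To justify the integration by parts, note that $K$ is integrable and is monotone near each endpoint. So $\int h(1-h)|K'|<\infty$, and $D^2K'$ tends to zero along some sequence approaching each endpoint. This proves (2.4), and Lemma A.1(a) gives honesty.

*Necessity.* Fix $p_1\neq p_2$ with $J'(p_1),J'(p_2)>0$, and let $\ell_1=\ell\to0$. For $\ell_2=O(\ell)$, the block profile has
$$\theta=\tfrac12\{J'(p_2)\ell_2^2-J'(p_1)\ell^2\}+O(\ell^3).$$
By continuity we can choose $\ell_2$ of order $\ell$ so that $\theta=0$. By (A.1), $\mathbb EW=O(\ell^2)$ and
$$\operatorname{Var}W-1=\sum_{k=1}^2\Big\{\ell_kK(p_k^*)-\int_{p_k}^{p_k+\ell_k}K\Big\}+O(\ell^4). \tag{B.4}$$

Suppose that $\lambda\ne1/2$. Up to $O(\ell^3)$, the right side of (B.4) equals $(\lambda-\frac12)\{K'(p_1)\ell^2-K'(p_2)\ell_2^2\}$. Since $\theta=0$, this is
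$$(2\lambda-1)\{J(p_1)-J(p_2)\}J'(p_1)\ell^2+O(\ell^3).$$
Choose $p_1$ and $p_2$ in an interval on which $J'>0$, in the order that makes the leading term positive.

Suppose instead that $\lambda=1/2$ and $K$ is not convex. Choose $p_1$ and $p_2$ in an open interval on which $K''=2(J')^2+2JJ''<0$. There $J''\neq0$, so the nonnegative function $J'$ cannot vanish. Each $p_k^*$ is now the midpoint of its block, and the right side of (B.4) equals $-\sum_kK''(p_k)\ell_k^3/24+o(\ell^3)$.

In both cases $\operatorname{Var}W>1$ for small $\ell$, and Lemma A.1(b) applies. ∎

### B.3 Proof of Theorem 2.2

If $\lambda=1/2$, then (2.4) and Lemma A.1(a) apply. Otherwise, put
$$\varepsilon:=\bar\omega-\omega\ne0,\qquad \gamma:=\frac{\omega\bar\omega}{\varepsilon^2}=\frac{\lambda(1-\lambda)}{1-4\lambda(1-\lambda)} .$$
The condition of the theorem is $\gamma\ge1$. For a profile with $\theta=0$, define
$$U(\xi):=V(\Phi(\xi))-\xi,\qquad f(\xi):=\varepsilon D(\Phi(\xi))/\phi(\xi).$$

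We have $V'=(\omega B'+\bar\omega A')J'=(1+\varepsilon D')J'$, and therefore
$$U'=\varepsilon D'\circ\Phi=f'-\xi f .$$
The bound $|D|\le Ch(1-h)$ and Mills' inequality show that $(1+|\xi|)f$ is bounded. So both $U$ and $f$ are Lipschitz. Also $\mathbb EU=\int V=0$ and $\mathbb Ef=-\varepsilon\theta=0$.

Gaussian integration by parts gives $\mathbb E[\xi U]=\mathbb EU'=\varepsilon\int D'=0$, so $\int V^2=1+\mathbb EU^2$. It also gives
$$2\mathbb E[\xi fU']=\mathbb E[\xi(f^2)']-2\mathbb E[\xi^2f^2]=-\mathbb E[(1+\xi^2)f^2],$$
$$2\mathbb E[UfU']=\mathbb E[U^2(\xi f-f')]=-\mathbb E[U^2U']=-\tfrac13\mathbb E[\xi U^3].$$
Since $2\omega\bar\omega\int VJ'DD'=2\gamma\,\mathbb E[(\xi+U)fU']$, Lemma A.2 becomes
$$\mathbb EW^2-1\le\mathbb EU^2-\gamma\Big\{\mathbb E[(1+\xi^2)f^2]+\tfrac13\mathbb E[\xi U^3]\Big\}, \tag{B.5}$$
with equality for block profiles.

*Sufficiency.* Let $\gamma\ge1$. The number $1+U'=\omega B'+\bar\omega A'$ is a convex combination of $\omega/\bar\omega$ and $\bar\omega/\omega$, with weights $\bar\omega B'$ and $\omega A'$. It therefore lies between $2/(3+\sqrt5)=1-\kappa$ and $(3+\sqrt5)/2=1+1/\kappa$. By Lemma A.3, the right side of (B.5) is at most $(1-\gamma)\mathbb EU^2\le0$. Now apply Lemma A.1(a).

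*Necessity.* Let $\gamma<1$, and take the blocks $(\frac12-\ell,\frac12)$ and $(\frac12,\frac12+\ell)$. Then $D$ is odd about $1/2$ and $J'$ is even, so $\theta=0$.

The function $f$ vanishes for $|\xi|>C\ell$ and satisfies $|f|\le C\ell$, and $\mathbb Ef^2$ is of exact order $\ell^3$. The function $U-f$ has mean zero and derivative $-\xi f$, so it is uniformly $O(\ell^3)$. Consequently $\mathbb EU^2-\mathbb Ef^2$, $\mathbb E[\xi^2f^2]$ and $\mathbb E[\xi U^3]$ are all $O(\ell^5)$. By (A.1), $\mathbb EW=O(\ell^2)$. Equality in (B.5) now gives
$$\operatorname{Var}W-1=(1-\gamma)\mathbb Ef^2+O(\ell^4),$$
which is positive for small $\ell$. Lemma A.1(b) completes the proof. ∎

### B.4 Proof of Theorem 2.3

The proof of (2.5) is a finite-difference analogue of the argument of Gastwirth and Wolff (1968). We drop the index from $\omega_N$. Define
$$H_\delta:=\omega F_N(\cdot-\delta)+\bar\omega F_N,\qquad\Psi(\delta):=\int JH_\delta^{-1}.$$
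On each cell, $H_\delta^{-1}$ equals the entry $b_i+\delta$ or $b_i$ to which the cell belongs. So $\Psi$ is continuous and piecewise linear, with
$$\Psi(0)=\rho_N\sigma_N,\qquad\Psi'(\delta)=\omega\int JA_N'=\omega\bar\omega\,\theta_N(\tau_0-\delta).$$

Let $G:=\phi\circ\Phi^{-1}$, so that $G'=-J$ and $G''=-1/G$. Integration by parts gives $\Psi(\delta)=\int_{\mathbb R}G(H_\delta(y))\,dy$. Put $p:=F_N(y-\delta)$, $q:=F_N(y)$ and $G^*(y):=\max_{[p,q]}G$. Then, with $0/0:=0$,
$$\Psi(\delta)-\Psi(0)=\int_{\mathbb R}\{G(\omega p+\bar\omega q)-\omega G(p)-\bar\omega G(q)\}\,dy\ \ge\ \frac{\omega\bar\omega}2\int_{\mathbb R}\frac{(q-p)^2}{G^*}\,dy\ \ge\ \frac{\omega\bar\omega\,\delta^2}{2\int_{\mathbb R}G^*}.$$
The last step uses the Cauchy–Schwarz inequality and $\int_{\mathbb R}(q-p)\,dy=\delta$.

Let $y_0$ be a median of $F_N$. Then $G^*=G(q)$ for $y<y_0$, $G^*=G(p)$ for $y>y_0+\delta$, and $G^*\le1$ in between. Hence $\int_{\mathbb R}G^*\le\Psi(0)+\delta$, which proves (2.5).

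Now let Assumption 2 hold. Take $\delta=N^{-1/2}$ in (2.5) and multiply by $N$. By monotonicity and bounded convergence, the left side tends to $\mathcal I/2$. This gives $\liminf\mathcal I\rho_N\sigma_N\ge1$.

Finally, fix $\delta\in\mathbb R$ and let $\tau_N=\tau_0+\delta/\sqrt N$. According to the sign of $\delta$, either $s_N\le t_N$ always or $s_N\ge t_N$ always. Any limiting profile has the same ordering and satisfies $\mathbb EJ(s)-\mathbb EJ(t)=\lim\theta_N(\tau_N)=0$. As $J$ is strictly increasing, $s=t$ and $\operatorname{Var}W=1$. Proposition 2.1 yields
$$r_NT_N(\tau_N)\xrightarrow{d}\mathcal N\big(-\delta\,\mathcal I\sqrt{\lambda(1-\lambda)},\ 1\big).$$
Since $T_N(\tau_N)<0$ implies $\hat\tau_J\le\tau_N$, and $T_N(\tau_N)>0$ implies $\hat\tau_J\ge\tau_N$, the limit law of $\hat\tau_J$ follows. ∎

### B.5 Proof of Theorem 3.1

We first show that $\hat\beta-N^{-1}\sum_ix_iw_i\to0$ in probability. The second moments of the covariates are bounded in each arm. By (B.3) and the Cauchy–Schwarz inequality, $(1-\chi)J'$ contributes at most $Ce$ to either vector. We may therefore assume that $J'$ has compact support.

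By (B.1) and monotonicity, $\hat A$, $\hat B$ and $\hat H$ converge uniformly in probability to $A$, $B$ and the identity. So the functions $A$ and $B$ of the observed lists converge to those of the profile. As in Step 1 of Appendix B.1, $\hat u\to u$ and $\hat v\to v$ uniformly in probability.

It follows that $\hat u_i-\mathbb E[u_N(s_N)\mid I=i]\to0$ in probability, uniformly over treated subjects, and similarly for $\hat v_i$ over controls. By Chebyshev's inequality, the sample covariances of the $x_i$ with these bounded nonrandom numbers differ from the population covariances by $o_P(1)$. This proves the claim.

Since $\bar x_1-\bar x_0=r_N^{-2}\sum_i\zeta_ix_i$, we obtain
$$r_N(T_N^{\rm adj}-\theta_N)=r_N^{-1}\sum_i\zeta_i(w_i-\beta^\top x_i)+o_P(1).$$
The numbers $w_i-\beta^\top x_i$ have empirical variance tending to $\operatorname{Var}W-\|\beta\|^2$, and Hájek's theorem gives the limit.

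For honesty, take any sequence of populations. Pass to a subsequence along which the profile at $\tau_J+$ and the bounded vectors $N^{-1}\sum_ix_iw_i$ converge. Recall that $\theta_N(\tau_J+)\le0$.

If $\theta<0$, then $\mathbb P\{S_N(\tau_J+)>z_{\alpha/2}\}\to0$. If $\theta=0$, Appendices B.2 and B.3 give $\operatorname{Var}W\le1$. The limiting variance is then at most $\max\{1-\|\beta\|^2,\nu\}$, so the same probability has limit superior at most $\alpha/2$. The argument at $\tau_J-$ is symmetric. ∎

## C Proofs of the technical lemmas

### C.1 Proof of Lemma A.1

We use the following fact twice:
$$|d_N(h)|\le C\min\{N^{-1},h(1-h)\}\quad\Longrightarrow\quad\int d_NJ'=o(N^{-1/2}). \tag{C.1}$$
Indeed, $\sqrt N|d_N|$ tends to zero and is at most $C\sqrt{h(1-h)}$, so dominated convergence applies.

For the population $a_i=i$, $b_i=i+\frac12$, the statistic $T_N(0)$ has the law of $T^0$. The limiting profile has $s=t$, and $\theta_N(0)=o(N^{-1/2})$ by (C.1). Proposition 2.1 therefore gives $r_Nc_N^\pm\to\pm z_{\alpha/2}$.

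For any population, $\theta_N(\tau_J+)\le0\le\theta_N(\tau_J-)$. Since the possible jump points are finite in number and nonrandom, these one-sided limits, and those of $T_N$, are values at nonrandom points close to $\tau_J$. Hence Proposition 2.1 applies to them.

(a) Take any sequence of populations, and pass to a subsequence along which the profile at $\tau_J+$ converges. If $\theta<0$, then $T_N(\tau_J+)\to\theta$ in probability, so $\mathbb P\{T_N(\tau_J+)>c_N^+\}\to0$. If $\theta=0$, this probability is at most
$$\mathbb P\big[r_N\{T_N(\tau_J+)-\theta_N(\tau_J+)\}>r_Nc_N^+\big].$$
The limit of this bound is at most $\alpha/2$, because $\operatorname{Var}W\le1$. The other side is symmetric.

(b) Let $(a_i,b_i)$ be the value of $(s,t)$ at $p=i/(N+1)$. Perturb these numbers by at most $N^{-2}$ so that all the differences $a_i-b_j$ are distinct. If $\tau_N\to\tau$, the profiles converge to
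$$\big(\omega A(s)+\bar\omega B(s-\tau),\ \ \omega A(t+\tau)+\bar\omega B(t)\big).$$

For $\tau=0$ this is $(s,t)$. For $\tau>0$, the first coordinate is at most $s$ and the second is at least $t$, strictly so outside the closed blocks. Hence $\lim\theta_N(\tau)<0$ for $\tau>0$. Similarly, $\lim\theta_N(\tau)>0$ for $\tau<0$. It follows that $\tau_J\to0$, and that the profiles at both $\tau_J+$ and $\tau_J-$ converge to $(s,t)$.

Each jump of $\theta_N$ comes from interchanging two adjacent cells, so it is $o(N^{-1/2})$ by (C.1). Thus $\theta_N(\tau_J\pm)=o(N^{-1/2})$. The two events by which (2.2) can exclude $\tau_J$ are disjoint. By Proposition 2.1, the coverage probability therefore tends to
$$2\Phi\big(z_{\alpha/2}/\sqrt{\operatorname{Var}W}\big)-1<1-\alpha .\qquad ∎$$

### C.2 Proof of Lemma A.2

Here $W=\omega u(s)+\bar\omega v(t)$ and $V=\omega u+\bar\omega v$. Choose $P$ and $Q$ with
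$$P'=2\omega Vu',\qquad Q'=2\bar\omega Vv',\qquad P+Q=V^2 .$$
Both $u$ and $v$ are nondecreasing. So, if $s\le t$,
$$W^2=V(s)^2+\int_s^t2\{\omega u(s)+\bar\omega v(h)\}\,\bar\omega v'(h)\,dh\ \le\ V(s)^2+\int_s^tQ'=P(s)+Q(t).$$
The same bound holds for $t\le s$, by symmetry.

For a block profile the bound is an equality. Outside the blocks this is because $s=t$. In block $k$, we have $P(s)=P(p_k^*)$, $Q(t)=Q(p_k^*)$ and $W=V(p_k^*)$.

Taking expectations and integrating by parts,
$$\mathbb E\{P(s)+Q(t)\}=\int V^2+\int(\bar\omega P-\omega Q)D'=\int V^2-\int(\bar\omega P'-\omega Q')D .$$
The boundary terms vanish because $|P|+|Q|\le C(1+J^2)$, and because $h(1-h)J(h)^2\to0$ at both endpoints for monotone, square integrable $J$. Finally,
$$\bar\omega P'-\omega Q'=2\omega\bar\omega V(B'-A')J'=-2\omega\bar\omega VJ'D' .\qquad ∎$$

### C.3 Proof of Lemma A.3

Write $\|\cdot\|$ for the Gaussian $L^2$ norm and $\partial^*\psi:=\xi\psi-\psi'$. The orthonormal Hermite polynomials $\eta_j$ satisfy $\eta_j'=\sqrt j\,\eta_{j-1}$ and $\partial^*\eta_j=\sqrt{j+1}\,\eta_{j+1}$. Subscripts on other functions denote Hermite coefficients.

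*Step 1: a lower bound on $\|f\|$.* The relation $U'=-\partial^*f$ gives $U_1=0$ and $\sqrt j\,U_j=-\sqrt{j-1}\,f_{j-2}$ for $j\ge2$. Since also $U_0=0$,
$$\Lambda^2:=\|f\|^2-\|U\|^2=\sum_{j\ge2}\frac{U_j^2}{j-1}\ \ge\ \sum_{j\ge2}\frac{U_j^2}{j}.$$
Let $\psi$ be locally Lipschitz with a derivative of polynomial growth. Then $\|\psi'\|^2=\sum_jj\psi_j^2$, and the Cauchy–Schwarz inequality gives
$$\mathbb E[U\psi]\le\Lambda\|\psi'\|. \tag{C.2}$$

*Step 2: a lower bound on $\|\xi f\|$.* The function $g:=U-f$ has mean zero, and it satisfies $g'=-\xi f$ and $\partial^*g=\xi U$. Hence
$$\|\xi U\|^2=\sum_{j\ge1}(j+1)g_j^2\le2\sum_{j\ge1}jg_j^2=2\|\xi f\|^2. \tag{C.3}$$

*Step 3: the cubic term.* The bounds on $U'$ and the condition $\mathbb EU=0$ give
$$|U(0)|\le(\kappa+1/\kappa)\,\mathbb E\xi_+=\sqrt{5/(2\pi)}<1 .$$
Truncate $U$ by setting
$$R(\xi):=\min\big[\max\{U(\xi),\,-(1+\kappa\xi)_+\},\ (1-\kappa\xi)_+\big].$$
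This function has four properties.

1. It lies between $0$ and $U$.
2. It equals $U$ wherever $\xi U<0$, because $|U(0)|<1$ and $U'\ge-\kappa$.
3. It satisfies $\xi R\le1/(4\kappa)<1$.
4. Its derivative lies in $[-\kappa,1/\kappa]$. Since $1/\kappa-\kappa=1$, this means that $(R')^2\le1+R'$.

By properties 3 and 4 and Gaussian integration by parts,
$$\mathbb E[R^4(R')^2]\le\mathbb ER^4+\tfrac15\mathbb E[\xi R^5]\le2\,\mathbb ER^4 .$$
Property 1 and (C.2) with $\psi=R^3$ then give
$$\|R^2\|^2\le\mathbb E[UR^3]\le3\Lambda\|R^2R'\|\le3\sqrt2\,\Lambda\|R^2\|,$$
so $\|R^2\|\le3\sqrt2\,\Lambda$. Finally, by property 2 and (C.3),
$$-\tfrac13\mathbb E[\xi U^3]\le\tfrac13\mathbb E\big[|\xi U|R^2\big]\le2\Lambda\|\xi f\|\le\Lambda^2+\|\xi f\|^2=\mathbb E[(1+\xi^2)f^2]-\mathbb EU^2 .\qquad ∎$$
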